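\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\RP}{\mathrm{RP}}
\newcommand{\PP}{\mathrm{PP}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Sharp Smoothed Approximation Ratios in One-sided Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deng, Gao and Zhang proved that random priority has smoothed approximation ratio $O(1+1/\sigma)$ in one-sided matching with $n$ agents, when unit-range valuations are perturbed by Gaussian noise of size $\sigma$ conditioned to keep them in $[0,1]$. We determine this ratio up to a factor $1+o(1)$, uniformly in $\sigma\ge0$, for noise scaled by the maximum norm. It is
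\[
\frac{1+\sqrt{2/\tau-1}}{2},\qquad\text{where }\tau=\min\Big\{1,\ \frac1n+\sigma\sqrt{2\ln n}\Big\}.
\]
In particular, it tends to $1$ for every fixed $\sigma>0$. No ordinal mechanism is asymptotically better, and no truthful mechanism is better by more than a constant factor. We also give a truthful-in-expectation mechanism that beats random priority whenever $\tau\to0$. Its leading constant is optimal among truthful mechanisms in two regimes. The optimal ratio is $(1+o(1))/(2\sqrt{e\tau})$ when $1/n\ll\tau\ll1$, and it is $(1/4+o(1))\sqrt n$ when $n\tau\to1$, which includes the classical worst case.
\end{abstract}

\section{Introduction}

A mechanism without money has few ways of learning how strongly an agent wants an item, and this costs social welfare. In the \emph{one-sided matching} problem, $n$ items are assigned to $n$ agents, one each. The standard solution is \emph{random priority}, which lets the agents choose in a uniformly random order. For unit-range valuations its worst-case approximation ratio is $\Theta(\sqrt n)$, and every truthful mechanism loses a factor of this order \cite{FFZ,ASZ}.

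Smoothed analysis \cite{ST} asks whether such a loss survives random noise in the input. Deng, Gao and Zhang \cite{DGZ} brought this question to one-sided matching. They showed that Gaussian perturbations of size $\sigma$ reduce the ratio of random priority to $O(1+1/\sigma)$; for fixed $\sigma$ their asymptotic bound is $2e^{3/2}\max\{1,1/\sigma\}$. They asked for better upper bounds and for matching lower bounds. We study the following questions.

\medskip
\emph{How much welfare does random priority lose at each level of noise? How much of this loss can another mechanism avoid?}

\subsection{Our contribution}

We work in the model of \cite{DGZ} with the maximum norm, and we allow $\sigma$ to depend on $n$. The answers are expressed in terms of
\[
\nu=\min\{1,\sigma\sqrt{2\ln n}\},\qquad \tau=\min\{1,\nu+1/n\},\qquad \rho(\tau)=\frac{1+\sqrt{2/\tau-1}}{2}.
\]
\begin{itemize}
\item The smoothed ratio of random priority is $(1+o(1))\rho(\tau)$, uniformly in $\sigma\ge0$. No ordinal mechanism, truthful or not, is asymptotically better (Theorem~\ref{thm:rp}). So the ratio is bounded exactly when $\sigma=\Omega(1/\sqrt{\ln n})$, and it tends to $1$ exactly when $\liminf\sigma\sqrt{2\ln n}\ge1$.
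\item Every truthful mechanism has smoothed ratio $\Omega(\rho(\tau))$ (Corollary~\ref{cor:order}).
\item When $\nu\to0$, a new truthful mechanism improves on random priority by a constant factor. Its leading constant is optimal if $n\nu\to0$ or $n\nu\to\infty$ (Theorem~\ref{thm:truthful}). It uses $n$ and $\sigma$, but does not know the unperturbed instance.
\end{itemize}
Throughout, truthful means truthful in expectation. The table gives the ratios up to a factor $1+o(1)$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
Noise & Random priority, and best ordinal & Best truthful\\ \hline
$\nu\ll1/n$ (includes the worst case) & $\sqrt{n/2}$ & $\sqrt n/4$\\
$1/n\ll\nu\ll1$ & $1/\sqrt{2\nu}=2^{-3/4}\sigma^{-1/2}(\ln n)^{-1/4}$ & $1/(2\sqrt{e\nu})$\\
$\nu\to1$ & $1$ & $1$
\end{tabular}
\end{center}

The parameter $\nu$ appears because an agent who chooses among many items collects the largest of many perturbations. This guarantees her a value of about $\nu$ on any instance. Above this floor the adversary keeps essentially all of its power, which leads to the curve $\rho$. A cardinal mechanism can do better by using the floor as a currency: an agent who wants more of a scarce item pays by giving up her choice among the plentiful ones.

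\subsection{Related work}

The closest work is \cite{DGZ} and its journal version \cite{DGZ22}. The proof in \cite{DGZ} compares random priority with a uniformly random assignment. Gao and Zhang \cite{GZ} extend the accompanying average-case analysis to other independent values. Caragiannis, Gkatzelis and Homrighausen \cite{CGH} obtain tight bounds on a ratio of expectations when all items are equally likely to be an agent's favourite. Our base instance is adversarial and need not have such symmetry.

In the worst case, Filos-Ratsikas, Frederiksen and Zhang \cite{FFZ} prove a lower bound of $\sqrt n/16$ for truthful mechanisms. Adamczyk, Sankowski and Zhang \cite{ASZ} show that random priority obtains welfare at least $\OPT^2/(en)$, and hence has ratio at most $\sqrt{en}$. Combining their inequality with the welfare estimate of \cite{DGZ} would give a smoothed ratio of $O(1+\sigma^{-1/2})$. Theorem~\ref{thm:rp} gains a further factor of order $(\ln n)^{1/4}$ in the middle regime, and identifies the constant.

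Several of our tools come from earlier work. Lemma~\ref{lem:rp} is a weighted form of the argument of Bhalgat, Chakrabarty and Khanna \cite{BCK} for the ordinal welfare factor. Our ordinal lower bound places the staircase instance of \cite{FFZ} in disjoint chunks, a device used in \cite{ASZ}. Our truthful lower bounds refine the argument of \cite{FFZ,ASZ} in which agents with low values imitate agents with high values. Our mechanism uses artificial budgets, as do Hylland and Zeckhauser \cite{HZ}, and exponential prices, as in online routing and auctions \cite{AAP,BGN}. Charging agents by lowering their utility is the money burning of Hartline and Roughgarden \cite{HR}. Abebe, Cole, Gkatzelis and Hartline \cite{ACGH} implement it in matching by padding allocations with a random item, in order to approximate the Nash bargaining solution. We use a similar padding.

\section{Preliminaries}

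A \emph{valuation profile} is a matrix $B=[b_{ij}]\in[0,1]^{n\times n}$, where $b_{ij}$ is the value of agent $i$ for item $j$. Profiles are \emph{unit-range}: every row contains a $0$ and a $1$. A \emph{mechanism} $\M$ is a measurable map from profiles to doubly stochastic matrices $[x_{ij}]$, which represent lotteries over matchings. The utility of agent $i$ is $\sum_jb_{ij}x_{ij}$, and $SW_\M(B)$ is the sum of the utilities. We write $\OPT(B)$ for the maximum weight of a matching.

A mechanism is \emph{truthful} if no agent can ever raise her utility by reporting a different row. It is \emph{ordinal} if its output depends only on the agents' rankings of the items. In random priority, denoted by $\RP$, an agent breaks ties by a fixed order of the items. It is truthful and ordinal.

\subsection{The smoothed approximation ratio}

A \emph{base profile} is a profile $A=[a_{ij}]$ in which one $0$ and one $1$ in every row are \emph{pinned}. Its perturbation $B$ keeps the pinned entries. The other entries are independent, and $b_{ij}$ has density on $[0,1]$ proportional to $\exp(-(b-a_{ij})^2/(2\sigma^2\|A\|^2))$. This is the property-preserving perturbation of \cite{DGZ}.\footnote{We let unpinned entries of $A$ equal $0$ or $1$. For $\sigma>0$, Fatou's lemma shows that restricting them to $(0,1)$ gives the same supremum below.} We use the maximum norm, so $\|A\|=1$; other norms are discussed at the end of Section~\ref{sec:rp}. The \emph{smoothed approximation ratio} is
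\[
r_\sigma(\M)=\sup_A\ \E\left[\frac{\OPT(B)}{SW_\M(B)}\right].
\]
For $\sigma=0$ we set $B=A$, so that $r_0$ is the worst-case ratio.

Asymptotic statements refer to $n\to\infty$ along an arbitrary sequence $\sigma=\sigma_n\ge0$, subject to any stated restriction, and $n$ is always assumed to be large. We write $t_+=\max\{t,0\}$ and
\[
h=\nu\Big(1-\frac{2}{\sqrt{2\ln n}}\Big)=(1-o(1))\nu .
\]

\subsection{Two auxiliary lemmas}

The first lemma collects what we need about the noise.

\begin{lemma}\label{lem:noise}
Fix a base profile and an agent $i$, and let $t>0$.
\begin{enumerate}
\item[(a)] Each $|b_{ij}-a_{ij}|$ is stochastically dominated by $\sigma|G|$, where $G$ is standard Gaussian. In particular, $\Pr[|b_{ij}-a_{ij}|\ge t]\le e^{-t^2/(2\sigma^2)}$.
\item[(b)] Let $Z_i=\max\{b_{ij}:a_{ij}=0\}$. If $\nu<1$, then $\Pr[Z_i\ge\nu+t]\le e^{-t^2/(2\sigma^2)}$ and $\E(Z_i-\nu)_+\le2\sigma$.
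\item[(c)] Let $0\le\alpha\le1-\nu$, and let $S$ be a fixed set of at least $n/\ln^2n$ items with $a_{ij}\ge\alpha$. With probability at least $1-n^{-6}$, at least $\ln^6n$ items $j\in S$ have $b_{ij}\ge\alpha+h$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\sigma=0$ all claims are trivial, with the exponentials read as $0$. Let $\sigma>0$. For an unpinned entry, given the sign of $b_{ij}-a_{ij}$, its absolute value is distributed as $\sigma|G|$ conditioned to lie below a threshold. This gives (a). For (b), a union bound gives $ne^{-(\nu+t)^2/(2\sigma^2)}\le e^{-t^2/(2\sigma^2)}$, and we integrate over $t$.

For (c), put $s=\nu/\sqrt{2\ln n}\le\sigma$, and note that $s<\sigma$ forces $\nu=1$ and $\alpha=0$. By monotonicity of likelihood ratios, an unpinned entry increases stochastically with $a_{ij}$, and also with $\sigma$ when $a_{ij}=0$. So we may assume that $a_{ij}=\alpha$ and $\sigma=s$. On $[0,1]$ the density of the entry is at least that of $\mathrm N(\alpha,s^2)$. The interval $[\alpha+h,\alpha+h+s]$ lies in $[0,1]$, so it has probability at least
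\[
\frac1{\sqrt{2\pi}}\,e^{-(\sqrt{2\ln n}-1)^2/2}\ge\frac{e^{\sqrt{2\ln n}}}{5n}.
\]
At least $|S|-2$ entries are unpinned, so the expected number of successes exceeds $2\ln^6n$. The Chernoff bound finishes the proof.
\end{proof}

Rows are independent, so (c) also applies to a set $S$ determined by the other rows. The second lemma lets us prove lower bounds with random base profiles.

\begin{lemma}\label{lem:transfer}
Suppose that, for some distribution over base profiles, $\OPT(B)\ge W^*$ with probability $1-o(1)$, and $\E[SW_\M(B)]\le W$. Then $r_\sigma(\M)\ge(1-o(1))W^*/W$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, $(\E\sqrt{\OPT})^2\le\E[\OPT/SW_\M]\cdot\E[SW_\M]\le r_\sigma(\M)\,W$.
\end{proof}

\section{Smoothed Analysis of Random Priority}\label{sec:rp}

\begin{theorem}\label{thm:rp}
Uniformly in $\sigma\ge0$,
\[
r_\sigma(\RP)=(1+o(1))\,\frac{1+\sqrt{2/\tau-1}}2,\qquad \tau=\min\Big\{1,\frac1n+\sigma\sqrt{2\ln n}\Big\}.
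\]
Moreover, every ordinal mechanism $\M$ has $r_\sigma(\M)\ge(1-o(1))\rho(\tau)$.
\end{theorem}

We begin with two properties of $\rho=\rho(\tau)$. First, $2\sqrt\tau\rho=\sqrt\tau+\sqrt{2-\tau}$. Hence $1/\sqrt{2\tau}\le\rho\le1/\sqrt\tau$, and changing $\tau$ by a factor $1+o(1)$ changes $\rho$ by such a factor. Second, $2\rho(\rho-1)\tau=1-\tau$, which gives
\[
\rho\big(\tau+(1-\tau)y^2/2\big)-\big(\tau+(1-\tau)y\big)=\frac{(1-\tau)(\rho y-1)^2}{2\rho}.
\]
Therefore
\begin{equation}\label{eq:rho}
\frac{\tau+(1-\tau)y}{\tau+(1-\tau)y^2/2}\le\rho(\tau)\quad\text{for all }y,\text{ with equality at }y=1/\rho .
\end{equation}

\subsection{The upper bound}

The next lemma uses the coupling of \cite{BCK}.

\begin{lemma}\label{lem:rp}
Let $C\in[0,1]^{n\times n}$ have a $1$ in every row. Run random priority with any fixed strict rankings consistent with $C$. Its welfare is at least $1+(\OPT(C)-2)_+^2/(2n)$.
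\end{lemma}

\begin{proof}
If $S\subseteq S'$ and one agent removes her favourite item from each of the two sets, then the inclusion persists. By induction, deleting an agent from a sequence of choosers can only enlarge the set of items left at the end.

Fix $t\ge2$ and an agent $i$, and draw a uniformly random order. Let $S_t$ be the set left by its first $t$ agents. Let $S'$ be the set left when only the first $t-1$ agents other than $i$ choose. These agents form a subsequence of the first $t$, so $S'\supseteq S_t$. Also, $S'$ has the law of the set offered to $i$ given that she is in position $t$. If $\mu$ is an optimal matching, the expected value obtained in step $t$ is thus at least
\[
\frac1n\sum_ic_{i\mu(i)}\Pr[\mu(i)\in S_t]\ge\frac{(\OPT(C)-t)_+}{n},
\]
because $S_t$ misses only $t$ items. The first step yields $1$. Finally, $\sum_{t=2}^n(\OPT(C)-t)_+\ge\int_2^\infty(\OPT(C)-t)_+\,dt=(\OPT(C)-2)_+^2/2$.
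\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rp}]
Fix $A$. Say that a run fails if some agent is offered at least $n/\ln^2n$ items and obtains a value below $h$. By Lemma~\ref{lem:noise}(c) with $\alpha=0$, this has probability at most $n^{-5}$ over $B$ and the order. Call $B$ \emph{good} if the failure probability given $B$ is at most $n^{-2}$. By Markov's inequality, $B$ is good with probability at least $1-n^{-2}$. The ratio never exceeds $n$, so the other profiles contribute $o(1)$ to its expectation.

Let $B$ be good. Put $c_{ij}=(b_{ij}-h)_+/(1-h)$ and $y=(\OPT(C)-2)_+/n$. We have $b_{ij}=\min\{b_{ij},h\}+(1-h)c_{ij}$, and the rankings of $B$ are consistent with $C$. Let $\tau'=h+(1-h)/n$, so that $\tau'\ge1/n$ and $\tau'=(1-o(1))\tau$. Using Lemma~\ref{lem:rp} for the first line,
\begin{align*}
SW_\RP(B)/n&\ge(1-o(1))h+(1-h)\Big(\frac1n+\frac{y^2}2\Big)\ge(1-o(1))\Big(\tau'+(1-\tau')\frac{y^2}2\Big),\\
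\OPT(B)/n&\le h+(1-h)\Big(y+\frac2n\Big)\le\tau'+(1-\tau')y+\frac2n .
\end{align*}
By \eqref{eq:rho}, the ratio is at most $(1+o(1))(\rho(\tau')+2/(n\tau'))$. Since $1/(n\tau')\le1/\sqrt{n\tau'}=o(\rho(\tau'))$, this is $(1+o(1))\rho(\tau)$.
\end{proof}

\subsection{The lower bound}

We give each agent a constant number of items whose values are far enough apart for their order to survive the noise. The order will not reveal which agents care about these items.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rp}]
Let $\M$ be ordinal and fix an integer $L\ge2$. It suffices to show that $r_\sigma(\M)\ge(1-O(1/L)-o(1))\rho$. If $\tau>1-1/L$, this follows from $r_\sigma(\M)\ge1$. So assume that $\tau\le1-1/L$. Then $\nu=\sigma\sqrt{2\ln n}$ and $\tau=\nu+1/n$. Put
\[
g=\lceil L\rho\rceil,\qquad d=\lfloor(n-2)/g\rfloor,\qquad y=dL/n,\qquad\gamma=\sqrt\tau\,(\ln n)^{-1/4}.
\]
Since $g\le(L+1)\rho=O(\sqrt n)$, we have $(1-o(1))\frac{L}{(L+1)\rho}\le y\le\frac1\rho\le\sqrt{2\tau}$.

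\emph{The instance.} For every agent, item $1$ is pinned at $1$ and item $n$ at $0$. Form $d$ disjoint \emph{chunks}, each consisting of $g$ agents and $L$ of the other items. Independently in each chunk, give the \emph{levels} $1,\dots,L$ to $L$ distinct agents chosen uniformly at random. All other agents have level $0$. The base value of an agent for the $k$-th item of her chunk is
\[
\begin{cases}1-2k\gamma&\text{if $k$ is at most her level (a \emph{high} pair),}\\ \nu+2(L-k+1)\gamma&\text{otherwise.}\end{cases}
\]
All remaining base values are $0$. As $\gamma\to0$ and $\nu\le1-1/L$, an agent's base values on her chunk lie in $[\nu+2\gamma,1-2\gamma]$ and decrease in steps of at least $2\gamma$.

Call a chunk \emph{calm} if each of its agents $i$ has $Z_i<\nu+\gamma$, and has $|b_{ij}-a_{ij}|<\gamma$ for all items $j$ of the chunk. We have $\gamma^2/(2\sigma^2)\ge\sqrt{\ln n}/\tau$. By Lemma~\ref{lem:noise} and the inequality $e^{-t}\le2/t^2$, a chunk fails to be calm with probability at most
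\[
g(L+1)\cdot 2\tau^2/\ln n=o(\tau).
\]

\emph{The welfare of $\M$.} Fix a chunk and modify the profile of rankings as follows. Each agent of the chunk ranks item $1$ first, then the items of the chunk in order, and then the other items according to $B$. The modified profile is independent of the levels in this chunk, and it equals the true profile when the chunk is calm. A given agent of the chunk forms a high pair with its $k$-th item with probability $(L-k+1)/g$. Hence the expected number of high pairs that $\M$ matches in calm chunks is at most
\[
d\sum_{k=1}^L\frac{L-k+1}g\le\Big(1+\frac1L\Big)\frac n{2\rho^2}.
\]
If agent $i$ is in a calm chunk or in no chunk, then for every $j$,
\[
b_{ij}\le\nu+(Z_i-\nu)_++\one[j=1]+(2L+1)\gamma\,\one[j\text{ is in her chunk}]+(1-\nu)\one[(i,j)\text{ is high}].
\]
The other agents contribute $o(\tau n)$ in expectation. Since $\sigma=o(\tau)$ and $\gamma y=o(\tau)$, we get
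\begin{align*}
\E[SW_\M(B)]&\le\nu n+2\sigma n+1+(2L+1)\gamma yn+(1-\nu)\Big(1+\frac1L\Big)\frac n{2\rho^2}+o(\tau n)\\
&\le\Big(1+\frac1L+o(1)\Big)\,n\Big(\tau+\frac{1-\tau}{2\rho^2}\Big).
\end{align*}

\emph{The optimal welfare.} Give each agent of level $k\ge1$ the $k$-th item of her chunk. Each of these $yn$ values is at most $1$ and has expectation at least $1-2L\gamma-\sigma=1-o(1)$. By Markov's inequality, their sum is $(1-o(1))yn$ with probability $1-o(1)$. Let the other agents choose among the remaining items in a fixed order. By Lemma~\ref{lem:noise}(c), with probability $1-o(1)$ all but $n/\ln^2n$ of them obtain at least $h$. When both events occur,
\[
\OPT(B)\ge(1-o(1))\,n\big(\nu+(1-\nu)y\big)\ge\Big(\frac L{L+1}-o(1)\Big)\,n\Big(\tau+\frac{1-\tau}\rho\Big),
\]
where we used $\tau-\nu=1/n=o(y)$. Lemma~\ref{lem:transfer} and the equality case of \eqref{eq:rho} give $r_\sigma(\M)\ge\big((\frac L{L+1})^2-o(1)\big)\rho$.
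\end{proof}

\paragraph{Other norms.}
The upper bound was proved for each base profile, uniformly in the size of the noise, and $\rho$ is decreasing. It therefore holds for every norm with $\|A\|\ge1$, which covers the norms considered in \cite{DGZ}. For the entrywise $p$-norm we have $\|A\|\ge n^{1/p}$, so it holds with $\sigma n^{1/p}$ in place of $\sigma$. The lower bound and the results of the next section are stated for the maximum norm only.

\section{Smoothed Analysis of Truthful Mechanisms}

Let $r^*_\sigma$ be the infimum of $r_\sigma(\M)$ over all truthful mechanisms for $n$ agents.

\begin{theorem}\label{thm:truthful}
Suppose that $\nu\to0$. Then
\[
\frac{1-o(1)}{4\sqrt\tau}\le r_\sigma^*\le\frac{1+o(1)}{2\sqrt{\max\{4/n,\ e\nu\}}}.
\]
The upper bound is tight when $n\nu\to0$ and when $n\nu\to\infty$. That is, $r^*_\sigma=(1/4+o(1))\sqrt n$ in the first case, and $r_\sigma^*=(1+o(1))/(2\sqrt{e\nu})$ in the second.
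\end{theorem}

\begin{corollary}\label{cor:order}
There is a constant $c>0$ such that $r^*_\sigma\ge c\,\rho(\tau)$ for all large $n$ and all $\sigma\ge0$.
\end{corollary}

\begin{proof}
Otherwise $\sqrt\tau\,r^*_\sigma\to0$ along some sequence with $n\to\infty$. Since $r^*_\sigma\ge1$, we have $\tau\to0$ along it. This contradicts the lower bound of Theorem~\ref{thm:truthful}.
\end{proof}

For the rest of this section $\nu\to0$, so $\nu=\sigma\sqrt{2\ln n}$ and $\tau=\nu+1/n\to0$.

\subsection{The priced priority mechanism}

Put
\[
K=\lceil2\ln(1/\tau)\rceil,\qquad\varepsilon=1/K,\qquad\delta=K^{-5},\qquad\psi(\beta)=e\beta\ln(1/\beta),\quad\psi(0)=0.
\]
Then $K\to\infty$ and $K\le2\ln n+1$. The function $\psi$ maps $[0,1]$ to $[0,1]$, with $\psi(1/e)=1$ and $\psi(1)=0$.

The \emph{priced priority} mechanism $\PP$ draws a uniformly random order of the agents and cuts it into $K$ consecutive groups of size $\lfloor n/K\rfloor$ or $\lceil n/K\rceil$. A group of size $m$ receives an $m/n$ share of every item and is served separately from the other groups.

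Suppose that $t$ agents of the group have been served. The \emph{load} $\ell_j$ of item $j$ is the fraction of the group's share of $j$ that has been given out. The average load is $t/m$. The \emph{price} of $j$ is
\[
p_j=\varepsilon\exp\big(K^2(\ell_j-t/m-\varepsilon)\big).
\]
Item $j$ is \emph{cheap} if $\ell_j\le t/m+\varepsilon$, and \emph{open} if $\ell_j\le t/m+2\varepsilon$. Cheap items have $p_j\le\varepsilon$. Items that are not open have $p_j>\varepsilon e^K\ge\varepsilon/\tau^2$. Let $F$ be the set of cheap items.

The first $T=\lfloor(1-3\varepsilon)m\rfloor$ agents of the group are \emph{active}. An option for an active agent consists of
\begin{itemize}
\item a budget $\beta\in[0,1]$;
\item a vector $z\ge0$ supported on open items, with $|z|:=\sum_jz_j\le\delta$ and $\sum_jp_jz_j\le\beta$;
\item a set $J$ of $K^5$ cheap items.
\end{itemize}
This option gives her the lottery
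\begin{equation}\label{eq:lottery}
x=z+(1-\delta)\psi(\beta)\frac{\one_J}{|J|}+\big(1-|z|-(1-\delta)\psi(\beta)\big)\frac{\one_F}{|F|}.
\end{equation}
Thus raising the budget above $1/e$ replaces cheap items of her choice by random ones. The mechanism selects an option that maximizes her reported utility, breaking ties by a fixed measurable rule. The last $m-T$ agents split the rest of the group's share equally. The output is the average of the resulting matrices over the order.

Let $\Phi_t=\sum_jp_j$ after $t$ agents of a group have been served, and let $\beta_t$ be the budget of the next agent. We first check that the mechanism is valid, and that the average price follows the budgets.

\begin{lemma}\label{lem:prices}
Priced priority is well defined and truthful. In every group and on every input, $\Phi_t\le2n$ for $t\le T$, and
\[
\sum_{t=0}^{T-1}\big(\Phi_t/n-\beta_t\big)\le4\varepsilon m .
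\]
\end{lemma}

\begin{proof}
Let $t<T$. By Markov's inequality for the loads, $|F|\ge\varepsilon n/(t/m+\varepsilon)\ge\varepsilon n\ge K^5$. So the set of options is nonempty and compact. The vector \eqref{eq:lottery} is a probability vector with entries at most $2\delta$. Since $n/m\le2K$, a turn raises a load by at most $4K^{-4}\le\varepsilon$. Only open items are given out and $t/m\le1-3\varepsilon$, so no load exceeds $1$. The remaining mass is $m-T$, so the output is doubly stochastic.

For a fixed order, the options of an active agent do not depend on her report, and the report of any other agent is ignored. Hence the mechanism is truthful.

Put $\eta=K^2/m$. A turn multiplies $p_j$ by $e^{-\eta}e^{\eta nx_j}$, where $\eta nx_j\le4K^{-2}\le\varepsilon$. We have $e^s\le1+(1+\varepsilon)s$ for $0\le s\le\varepsilon$, and $\sum_jp_jx_j\le\beta_t+\varepsilon$. Therefore
\[
(1+\eta)\Phi_{t+1}\le e^\eta\Phi_{t+1}\le\Phi_t+\eta n(\beta_t+3\varepsilon).
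\]
As $\Phi_0\le\varepsilon n$, induction gives $\Phi_t\le(1+3\varepsilon)n\le2n$. Summing the same inequality gives
\[
\sum_{t<T}\Phi_t\le(1+1/\eta)\Phi_0+n\sum_{t<T}(\beta_t+3\varepsilon).
\]
The last claim follows because $1+1/\eta\le m$.
\end{proof}

\subsection{The upper bound}

Fix a base profile and consider the turn of an active agent $i$. Let $f$ be the average of her values on $F$, and let $f^*$ be the average of the $K^5$ largest of them. Call the turn \emph{typical} if
\[
f^*\ge3\nu\qquad\text{or}\qquad f^*-f\ge\big(1-9/\sqrt{\ln n}\big)\nu .
\]

\begin{lemma}\label{lem:typical}
For every fixed order, each active agent's turn is typical with probability at least $1-n^{-5}$.
\end{lemma}

\begin{proof}
Condition on the other rows, which determine $F$. Let $S$ consist of the $\lceil|F|/\sqrt{\ln n}\rceil$ items of $F$ with the largest base values for $i$, and let $a^*$ be the least of these values. Note that $|S|\ge n/\ln^2n$ and $K^5\le\ln^6n$. By Lemma~\ref{lem:noise}(c), except with probability $n^{-6}$,
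\[
f^*\ge\min\{a^*,1/2\}+h .
\]
By Lemma~\ref{lem:noise}(a) and $\E e^{|G|}\le2\sqrt e<e^{1.2}$, except with probability $e^{-0.8|F|}$ we also have $\sum_{j\in F}|b_{ij}-a_{ij}|\le2\sigma|F|$.

Suppose that both inequalities hold and that $f^*<3\nu$. As $3\nu<1/2$, the first gives $f^*\ge a^*+h$. The average value on $S$ is at most $f^*$, so the second gives
\[
f\le\frac{|S|}{|F|}f^*+a^*+2\sigma\le\frac{6\nu}{\sqrt{\ln n}}+a^*+2\sigma.
\]
Since $h=\nu-2\sigma$ and $4\sigma\le3\nu/\sqrt{\ln n}$, the turn is typical.
\end{proof}

Define
\[
\Lambda_1=(1-\delta)\big(1-9/\sqrt{\ln n}\big)e\nu,\qquad\Lambda=\max\{\Lambda_1,4/n\},\qquad\lambda=2\sqrt\Lambda .
\]
Then $\Lambda_1\ge2\nu$, $\tau\le\Lambda\le4\tau$ and $\Lambda\le\lambda\le4\sqrt\tau\le\varepsilon\delta$. Our goal is the bound $r_\sigma(\PP)\le(1+o(1))/\lambda$. The next lemma relates an agent's utility to her budget and to the prices. Its first case explains the choice of $\psi$.

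\begin{lemma}\label{lem:utility}
Let an active agent $i$ obtain utility $u$ with budget $\beta$, and let $P=\max_jp_j$ at her turn.
\begin{enumerate}
\item[(a)] If the turn is typical, then $u\ge\Lambda/8$ and $u\ge\Lambda(\beta-P/n)$.
\item[(b)] For every item $j$ we have $\max\{b_{ij},\varepsilon\}\cdot u\ge(\lambda b_{ij}-\Lambda p_j)_+$.
\end{enumerate}
\end{lemma}

\begin{proof}
With budget $1$ the agent can buy a single open item, so
\begin{equation}\label{eq:buy}
u\ge b_{ij}\min\{\delta,1/p_j\}\qquad\text{for every open }j.
\end{equation}
We prove (a) in two cases.

\textbf{Case 1:} $\Lambda=\Lambda_1$. The choice $\beta=1/e$, $z=0$ shows that $u\ge(1-\delta)f^*$. If $f^*\ge3\nu$, then $u\ge\Lambda$ and we are done. Otherwise $D:=(1-\delta)(f^*-f)\ge\Lambda/e$, and in particular $u\ge\Lambda/8$. If $\beta=0$ there is nothing more to prove. Let $\beta>0$, and let $z$ be her chosen vector. For $0<s\le1$, the option $(s\beta,sz)$ with the best set $J$ is feasible and has utility
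\[
\varphi(s)=f+s\sum_jz_j(b_{ij}-f)+D\,\psi(s\beta).
\]
By optimality, $\varphi(1)=u$ and $\varphi'(1)\ge0$. Since $\beta\psi'(\beta)=\psi(\beta)-e\beta$, we have $\varphi'(1)=u-f-e\beta D$. Hence $u\ge e\beta D\ge\Lambda\beta$.

\textbf{Case 2:} $\Lambda=4/n$. Then $\tau\le3/n$, so $P\le2n<\varepsilon/\tau^2$ and every item is open. Applying \eqref{eq:buy} to an item of value $1$ gives $u\ge\min\{\delta,1/P\}$. Now $\delta\ge\Lambda$ and $1/P\ge1/(2n)=\Lambda/8$. Also $1/P\ge(4/n)(1-P/n)\ge\Lambda(\beta-P/n)$.

For (b), write $w=b_{ij}$. If $j$ is not open, then $\Lambda p_j\ge\varepsilon/\tau\ge\lambda$ and the claim is trivial. If $j$ is open, then \eqref{eq:buy} gives $\max\{w,\varepsilon\}u\ge\min\{\varepsilon\delta w,\ w^2/p_j\}$. The first term is at least $\lambda w$. The second is at least $2\sqrt\Lambda\,w-\Lambda p_j$ by the AM--GM inequality.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:truthful}]
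Call $B$ \emph{good} if, given $B$, all active turns are typical with probability at least $1-n^{-2}$ over the order. By Lemma~\ref{lem:typical} and Markov's inequality, $B$ is good with probability at least $1-n^{-2}$. The first agent always obtains at least $\delta$ by \eqref{eq:buy}. So the other profiles contribute at most $n^{-2}\cdot n/\delta=o(1)$ to the expected ratio.

Fix a good $B$ and an optimal matching $\mu$. From now on, expectations are over the order. There are $(1-o(1))n$ active positions, so Lemma~\ref{lem:utility}(a) gives
\begin{equation}\label{eq:floor}
SW_\PP(B)\ge(1-o(1))\Lambda n/8.
\end{equation}

Consider position $t+1\le T$ in a group. Let $i$ be the agent there, let $u$ be her utility, and let $w=b_{i\mu(i)}$. Let $j^*$ be the first item of maximum price $P$. Put $\theta=\max\{w,\varepsilon\}\le1$. We bound $\theta u$ by Lemma~\ref{lem:utility}(b) and $(1-\theta)u$ by Lemma~\ref{lem:utility}(a), and obtain
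\[
u\ge(\lambda w-\Lambda p_{\mu(i)})\one[\mu(i)\ne j^*]+\Lambda(\beta_t-P/n)-\Lambda(w+\varepsilon)-\Lambda\one[\text{the turn is not typical}].
\]
Agent $i$ is uniformly distributed, so $\E w=\OPT(B)/n$. Given the first $t$ agents of the group, the prices are fixed and $i$ is uniform among the other $n-t\ge(1-\varepsilon)n$ agents. Under this conditioning, $\mu(i)=j^*$ has probability at most $2/n$, and the expectation of $p_{\mu(i)}\one[\mu(i)\ne j^*]$ is at most
\[
\frac{\Phi_t-P}{(1-\varepsilon)n}\le\frac{\Phi_t-P}n+4\varepsilon .
\]
The terms in $P$ cancel, and we are left with
\[
\E u\ge(\lambda-\Lambda)\frac{\OPT(B)}n+\Lambda\,\E\big[\beta_t-\Phi_t/n\big]-5\varepsilon\Lambda-\frac{2\lambda}n-\frac\Lambda{n^2}.
\]
Sum over all active positions and apply Lemma~\ref{lem:prices}. As $\Lambda=o(\lambda)$,
\[
SW_\PP(B)\ge(1-o(1))\lambda\,\OPT(B)-9\varepsilon\Lambda n-2\lambda-\Lambda/n .
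\]
Since $\Lambda n\ge4$ and $\lambda\to0$, the subtracted terms are $o(\Lambda n)$. By \eqref{eq:floor} they are $o(SW_\PP(B))$. Hence $\OPT(B)/SW_\PP(B)\le(1+o(1))/\lambda$, uniformly in $A$ and in the good profile $B$.
\end{proof}

\subsection{The lower bounds}

Let $\M$ be truthful. Both lower bounds use the following random base profile, with a parameter $\xi=\Theta(\sqrt\tau)$. For every agent, item $1$ is pinned at $1$ and item $n$ at $0$. A fixed set of $\lceil\xi n\rceil$ other items is \emph{contested}. Each agent independently draws a \emph{type} $v$ from a distribution $\pi$ on a finite subset of $(0,1]$, with $\pi(1)=\xi$. Her base value is $v$ on the contested items and $0$ on the remaining unpinned items.

Put $\zeta=2\nu=o(\sqrt\tau)$. By Lemma~\ref{lem:noise}(a), all contested values of a given agent are within $\zeta$ of her type, except with probability $n^{-3}$. Since $\xi n\to\infty$, Chebyshev's inequality shows that $(1+o(1))\xi n$ agents have type $1$ with probability $1-o(1)$. So $\OPT(B)\ge(1-o(1))\xi n$ with probability $1-o(1)$.

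Conditioned on agent $i$ having type $v$, consider her expected utility, her probability of receiving a contested item, and her expected utility from the other items. Let $U(v)$, $X(v)$ and $Y(v)$ be the averages of these three quantities over $i$. Lemma~\ref{lem:transfer} gives
\begin{equation}\label{eq:W}
r_\sigma(\M)\ge(1-o(1))\,\xi/W,\qquad\text{where }W=\sum_v\pi(v)U(v).
\end{equation}

\begin{lemma}\label{lem:ic}
We have $\sum_v\pi(v)X(v)\le(1+o(1))\xi$. For all types $v>\zeta$ and $v'$,
\begin{align}
Y(v)&\le\nu+2\sigma+1/(n\pi(v)),\label{eq:Y}\\
U(v)&\le(v+\zeta)X(v)+Y(v)+n^{-3},\label{eq:U}\\
U(v)&\ge(v-\zeta)X(v')+Y(v')-n^{-3},\label{eq:IC}\\
U(1)&\le\big(U(v)+n^{-3}\big)/(v-\zeta).\label{eq:top}
\end{align}
\end{lemma}

\begin{proof}
The first claim is the supply constraint for the contested items. There is one copy of item $1$, and every other uncontested item is worth at most $Z_i$ to agent $i$. So \eqref{eq:Y} follows from Lemma~\ref{lem:noise}(b). Inequality \eqref{eq:U} follows from the choice of $\zeta$.

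For \eqref{eq:IC}, let an agent of type $v$ report her true uncontested values, together with fresh contested values drawn as for type $v'$. Her report has exactly the law of a row of type $v'$. Averaged over the agents, this deviation therefore yields utility $Y(v')$ from uncontested items, and a contested item with probability $X(v')$. By truthfulness it yields at most $U(v)$ in total. Finally, \eqref{eq:top} follows from \eqref{eq:IC} with $v'=1$, because $U(1)\le X(1)+Y(1)$ and $v-\zeta\le1$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:truthful}]
\emph{The bound $1/(4\sqrt\tau)$.} Let $V=\xi=\sqrt\tau$ and $\pi(V)=1-\xi$. By \eqref{eq:Y}, \eqref{eq:U} and the supply constraint, $U(V)\le(2+o(1))\tau$. By \eqref{eq:top}, $\xi U(1)\le(2+o(1))\tau$. So $W\le(4+o(1))\tau$, and \eqref{eq:W} gives the claim. When $n\nu\to0$, this matches the upper bound.

\emph{The case $n\nu\to\infty$.} Now $\tau=(1+o(1))\nu$. Fix an integer $L\ge2$ and put
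\[
q=1-1/L,\qquad Q=q^L,\qquad V=\sqrt{\tau/Q},\qquad\xi=\frac{(V-\zeta)Q}{1-Q}.
\]
For $k=1,\dots,L$, give the type $v_k=kV/L$ probability $(1-\xi)\pi_k$, where $\pi_k=q^{k-1}/(L(1-Q))$. The numbers $\pi_k$ sum to $1$. Write $U_k=U(v_k)$ and $X_k=X(v_k)$, and define $U_0=Y(v_1)$. By \eqref{eq:Y}, $U_0\le(1+o(1))\tau$. For every $k\ge1$,
\[
U_k-U_{k-1}\le(V/L+2\zeta)X_k+2n^{-3}.
\]
For $k=1$ this follows from \eqref{eq:U}. For $k\ge2$ we also use \eqref{eq:IC} with $v=v_{k-1}$ and $v'=v_k$. Multiply by $L\pi_k$ and sum over $k$. Summation by parts on the left, and the supply constraint on the right, give
\[
\sum_{k=1}^L\pi_kU_k+\frac{QU_L-U_0}{1-Q}\le(V+2L\zeta)\sum_{k=1}^L\pi_kX_k+2Ln^{-3}\le(1+o(1))V\xi .
\]
By \eqref{eq:top} with $v=V$, we have $\xi U(1)\le Q(U_L+n^{-3})/(1-Q)$. Therefore
\[
W\le\sum_{k=1}^L\pi_kU_k+\xi U(1)\le(1+o(1))\Big(V\xi+\frac\tau{1-Q}\Big)=(2+o(1))V\xi .
\]
Now \eqref{eq:W} yields $r_\sigma(\M)\ge(1-o(1))/(2V)=(1-o(1))\sqrt Q/(2\sqrt\nu)$. Since $Q\to1/e$ as $L\to\infty$, the theorem follows.
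\end{proof}

\section{Conclusion and Discussion}

For unit-range valuations and noise scaled by the maximum norm, the single parameter $\tau$ determines the smoothed ratio of random priority to first order, from $\sqrt{n/2}$ in the worst case down to $1$. Random priority is asymptotically optimal among ordinal mechanisms over this whole range. Truthful cardinal mechanisms improve on it by a factor that tends to $2\sqrt2$ in the worst case, and to $\sqrt{2e}$ when $1/n\ll\nu\ll1$.

We determine the best truthful ratio only up to a constant factor in two windows: when $\nu=\Theta(1/n)$, and when $\nu$ tends to a constant in $(0,1)$. The second seems to need a different mechanism, since priced priority gives an active agent only a vanishing share of any one item. It would also be interesting to find the corresponding curves for unit-sum valuations.

\end{document}
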